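# How Much Generalization Does a Retrieval Margin Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

*If document embeddings serve a vanishing fraction of all possible queries with a large margin, what can they do for the remaining ones?* We answer this question in the top-$k$ model of Weller et al. and Bangachev, Bresler, Kogan and Polyanskiy. There, every $k$-subset of $n$ documents is a query, and the best margin is about $1/(2\sqrt k)$.

Suppose that an embedding attains a fraction $c$ of this margin on $N=\binom nk^{\alpha}$ random queries. Classical margin bounds allow roughly a $1/N$ fraction of the $k$-subsets to be unretrievable. We prove that, as $k\to\infty$ and $n/k\to\infty$, the worst case is
$$\binom nk^{-\beta+o(1)},\qquad \beta=\alpha+\frac{c^2}{1-c^2}\,\alpha^2,$$
when $\beta<1$, and that *every* $k$-subset is retrievable when $\beta>1$. No choice of training queries gives a better exponent. We obtain the exponent for every target margin as well.

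We also determine, for all $2\le k<\ell\le n/2$, the exact margin on $k$-subsets that forces all $\ell$-subsets to be retrievable. At a $1-\epsilon$ fraction of the best margin the guarantee reaches size about $k/(2\epsilon)$, where the previous bound was about $k+\sqrt k$. The main tool is a tail inequality for margins that holds for arbitrary unit vectors in any dimension.

## 1 Introduction

### 1.1 Background and Motivation

A dense retrieval index stores one vector per document and returns the documents that have the largest inner product with a query vector. The stored vectors therefore decide which answer sets can ever be returned. Recent theory studies this capacity when every $k$-subset of the corpus is a possible answer [WBNL25, WYL+26]. In particular, [BBKP26] shows that dimension $O(k\log n)$ supports all $\binom nk$ answers with nearly the best possible margin.

In these results the embedding is built for all $\binom nk$ answer sets. A trained embedding has seen very few of them, and with $k$ fixed in training it has seen no larger ones. Large margin is proposed in [BBKP26] as a source of compositional generalization, supported by a guarantee for slightly larger sets. We ask for the full extent of this effect.

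> *Q: Which unseen answer sets does a large margin on the seen ones force to be retrievable?*

Learning theory suggests a failure rate of about $1/N$ after $N$ examples. At that rate, one would have to see nearly all answer sets before being sure of all of them. The geometry of retrieval gives much more.

> *Informal Main Result: On a log-log scale, the worst-case learning curve is a parabola whose curvature is set by the margin. At a $1-\epsilon$ fraction of the best margin, about $\binom nk^{\sqrt{2\epsilon}}$ queries force all $\binom nk$ answer sets to be retrievable.*

### 1.2 Mathematical Model and Problem Formulation

**Training.** We identify a matrix $A\in\{0,1\}^{N\times n}$ with its row supports $S_1,\dots,S_N\subseteq[n]$, each of size $k$. The matrix listing all $k$-sets is $S_{n,k}$. As in [BBKP26], unit vectors $U_1,\dots,U_N,V_1,\dots,V_n$ form a *margin-$m$, relative-bias-$\tau$ embedding* of $A$ if
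$$\langle U_j,V_i\rangle\ge\tau+m\ \text{ for } i\in S_j,\qquad \langle U_j,V_i\rangle\le\tau-m\ \text{ for } i\notin S_j.$$
The dimension is arbitrary throughout, and so is $\tau$ unless we specify it. For $k\to\infty$ and $k=o(n)$, the best margin for $S_{n,k}$ is $(1+o(1))/(2\sqrt k)$ [BBKP26, WYL+26]. We therefore write margins as $c/(2\sqrt k)$.

**Testing.** Freeze the document vectors $V=(V_i)$. The margin available to a set $\emptyset\ne S\subsetneq[n]$ is
$$\mathsf m_V(S):=\frac12\max_{\|U\|\le1}\Big(\min_{i\in S}\langle U,V_i\rangle-\max_{i\notin S}\langle U,V_i\rangle\Big).$$
We call $S$ *retrievable* if $\mathsf m_V(S)>0$, that is, if some query ranks $S$ strictly above all other documents. In a margin-$m$ embedding of $A$, every training set has $\mathsf m_V(S_j)\ge m$.

**Problem 1.** Let $F_V(c)$ be the fraction of $k$-sets $S$ with $\mathsf m_V(S)\le c/(2\sqrt k)$. For $0\le c'<c<1$, find
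$$\mathsf{err}(A;c,c'):=\max\Big\{F_V(c')\ :\ (U,V)\text{ is a margin-}\tfrac{c}{2\sqrt k}\text{ embedding of }A\Big\}.$$

The case $c'=0$ counts the unretrievable sets.

**Cost and Excess.** Define the *cost* and the *excess* of a set by
$$Q(S):=\frac1{4\,\mathsf m_V(S)^2}\in(0,\infty],\qquad X(S):=Q(S)-|S|,$$
with $Q(\emptyset)=X(\emptyset)=0$. For orthonormal documents and $|S|\ll n$ we have $Q(S)\approx|S|$, so the excess measures the loss against that ideal. Let $\pi_j(\sigma)$ be the fraction of $j$-sets with excess at least $\sigma$. We always write
$$\lambda:=c^{-2}-1,\qquad \lambda':=(c')^{-2}-1\in(0,\infty].$$
Then $F_V(c)=\pi_k(\lambda k)$ and $F_V(c')=\pi_k(\lambda'k)$.

Unless $k$ is declared fixed, limits are taken as $k\to\infty$ and $R:=n/k\to\infty$, at arbitrary rates. In this regime $\binom nk=R^{k+o(k)}$, and factors $e^{O(k)}n^{O(1)}$ are $R^{o(k)}$.

### 1.3 Prior work

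**Compositional Generalization.** The closest earlier result is the following.

**Theorem 1.1** ([BBKP26, Proposition 4]). *In a margin-$m$, relative-bias-$0$ embedding of $S_{n,k}$, every proper subset of size between $k$ and $k+2km/(1-m)$ is weakly separated from its complement by a hyperplane.*

This assumes all $\binom nk$ queries, and it gains about $\sqrt k$ documents even at the best margin. The same paper has a companion statement for smaller sets. A different obstacle to generalization is studied in [WMSW26]: learning the query encoder can be hard even when good query vectors exist. Our question is whether they exist.

**Margin Bounds.** Large-margin matrix factorizations obey generalization bounds that do not depend on the dimension [SRJ04]. Combining random projection with Occam's razor [AV06, BEHW87] gives the following version for our setting. Its standard proof is in Appendix A.

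**Proposition 1.** *Let $S_1,\dots,S_N$ be independent uniform $k$-sets, and let $g>0$ and $\eta\in(0,1/2]$. With probability at least $1-1/n$, the following holds for all $V$. If $4\mathsf m_V(S_j)^2\ge g$ for every $j$, then $4\mathsf m_V(S)^2<g-\eta$ for at most a fraction $Cn\log n/(\eta^3N)$ of the $k$-sets $S$. Here $C$ is an absolute constant.*

For $N=\binom nk^\alpha$, this gives $\mathsf{err}\le\binom nk^{-\alpha+o(1)}$. The margin does not appear in the exponent.

**Convex Geometry.** Donoho and Tanner [DT09] found the thresholds at which most, and at which all, $k$-sets of a randomly projected simplex span faces. We compare such statements for arbitrary vectors.

Our sampling arguments descend from Maurey's empirical method [Pis81], which is also used in [BBKP26]. Dimension-free forms of Carathéodory's theorem appear in [BF88, ABMT20], and we need one with the exact constant (Lemma 6). Like the argument of [BF88], our proof passes through the faces of a simplex one dimension at a time. When $k$ divides $\ell$, the constant also follows from the sampling scheme of [RHC62].

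### 1.4 Results

**Part 1: Main Result.** We determine the exponent in Problem 1.

**Theorem 1.2** (Main Result). *Fix $\alpha\in(0,1)$ and $0\le c'<c<1$. Let $\beta>\alpha$ be the positive solution of*
$$\beta+\frac{\beta^2}{\lambda'}=\alpha+\frac{\alpha^2}{\lambda}.\tag{1}$$
*Let $A$ consist of $N=\lceil\binom nk^\alpha\rceil$ independent uniform rows of $S_{n,k}$. With probability $1-o(1)$,*
$$\mathsf{err}(A;c,c')=\begin{cases}\binom nk^{-\beta+o(1)}&\text{if }\beta<1,\\[2pt] 0&\text{if }\beta>1.\end{cases}$$

For $c'=0$, equation (1) reads $\beta=\alpha+\frac{c^2}{1-c^2}\alpha^2$. The linear term is the classical rate, and the quadratic term is the gain from composition. For example, at $c=0.9$ every $k$-set is retrievable after $\binom nk^{0.39}$ queries. At $c=0.99$, $\binom nk^{0.14}$ queries suffice.

The upper bound comes from a statement that involves no training. If mildly bad sets are rare, then very bad sets are much rarer.

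**Theorem 1.3** (Tail Inequality). *Let $\alpha,c,c',\beta$ be as above. For arbitrary unit vectors $V_1,\dots,V_n$,*
$$F_V(c)\le\binom nk^{-\alpha+o(1)}\quad\Longrightarrow\quad F_V(c')\le\binom nk^{-\beta+o(1)}.$$

The proof, in Section 2, turns a family of very bad sets into a much larger family of mildly bad ones. We keep part of a bad set and replace the rest by fresh documents. The documents that make the set bad may differ from the documents that make it rare, and the main step handles both at once. It keeps each document with *odds* proportional to its weight in the following dual certificate, an affine form of [BBKP26, Lemma 1].

Call $x\in\mathbb R^n$ *$S$-signed* if $x\ge0$ on $S$, $x\le0$ off $S$, and $\sum_ix_i=0$. Its *mass* is $x(S)=\sum_{i\in S}x_i$. Write $Vx=\sum_ix_iV_i$.

**Lemma 1.** *Every $S$-signed $x$ satisfies $Q(S)\ge2x(S)-\|Vx\|^2$. Conversely, for every finite $M$ with $0<M\le Q(S)$, some $S$-signed $x$ of mass $M$ has $\|Vx\|^2\le M$.*

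The short proof is in Appendix A.

**Part 2: Impossibility Results.** The lower bound in Theorem 1.2 holds for every training set. Carefully designed queries therefore have no better exponent than random ones.

**Theorem 1.4.** *Let $\alpha,c,c',\beta$ be as above, and let $A$ consist of any $N\le\lceil\binom nk^\alpha\rceil$ rows of $S_{n,k}$. Then $A$ has a margin-$\frac c{2\sqrt k}$, relative-bias-$0$ embedding such that:*

1. *some set of size $(\alpha+\alpha^2/\lambda+o(1))k$ is not retrievable;*
2. *if $\beta<1$, then $F_V(c')\ge\binom nk^{-\beta-o(1)}$.*

The example, in Section 3, hides two regular simplices among orthonormal vectors. The common value of the two sides of (1) is the number of vertices of each simplex divided by $k$.

**Part 3: Larger Answer Sets.** Next we replace Theorem 1.1 by the exact threshold. This result involves no asymptotics.

**Theorem 1.5.** *Let $2\le k<\ell<n$ and $m_0:=\frac12\sqrt{\frac{\ell-k}{k(\ell-1)}}$.*

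1. *If $\mathsf m_V(T)\ge m\geq 0$ for all $k$-sets $T$, then $\mathsf m_V(S)^2\ge m^2-m_0^2$ for all $\ell$-sets $S$. In particular, every $\ell$-set is retrievable if $m>m_0$.*
2. *In a margin-$m$, relative-bias-$0$ embedding of $S_{n,k}$, every $\ell$-set is retrievable if $m>m_0/(1+m_0)$.*
3. *If $n\ge2\ell$, neither strict inequality can be relaxed to equality.*

For $m=c/(2\sqrt k)$, the first part covers all $\ell<(k-c^2)/(1-c^2)$. As a concrete comparison, take $k=100$, $m=0.045$ and relative bias $0$. Theorem 1.1 reaches sets of size $109$, while the exact answer is $885$.

Combining these results gives two corollaries, proved in Appendix B. The first matches part 1 of Theorem 1.4.

**Corollary 1.** *Let $A$ be as in Theorem 1.2. With probability $1-o(1)$, in every margin-$\frac c{2\sqrt k}$ embedding of $A$, all nonempty sets of size at most $(\alpha+\alpha^2/\lambda-o(1))k$ are retrievable.*

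**Corollary 2.** *Fix $k\ge2$ and $0<m\le1/(2\sqrt k)$, and let $n\to\infty$. Put $\sigma=1/(4m^2)-k$, and let $\kappa$ be the least positive integer with $\kappa(\kappa-1)>\sigma(k-\kappa)$. There are $C_1,C_2>0$, depending only on $k$ and $m$, such that:*

1. *For $N\ge C_1n^{\kappa+1}\log n$ random queries, with probability $1-o(1)$ every margin-$m$ embedding makes all $k$-sets retrievable.*
2. *Any $N\le C_2n^\kappa$ queries have a margin-$m$ embedding with an unretrievable $k$-set.*

At $m=1/(2\sqrt k)$ we have $\kappa=2$, so $O_k(n^3\log n)$ queries suffice for every fixed $k$.

## 2 Few Queries Suffice: Proof of Theorems 1.2 and 1.3

We need three lemmas. The first says that a set passes its excess on to many of its supersets. It uses the variance formula for sampling without replacement, as does the margin ceiling of [WYL+26].

**Lemma 2** (Completion). *Let $1\le j\le k$, $\sigma\ge0$, $n\ge4(k+\sigma)$ and $\eta\in(0,1]$. Then*
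$$\pi_j(\sigma)\le\frac{4^k(k+\sigma+1)}{\eta}\ \pi_k\Big(\sigma-\eta-\frac{8k(k+\sigma)}n\Big).$$

*Proof.* Let $T$ be a $j$-set with $X(T)\ge\sigma$. Put $M=j+\sigma$ and $r=k-j$. By Lemma 1, there is a $T$-signed $x$ of mass $M$ with $\|Vx\|^2\le M$.

Let $D$ consist of the $\lceil n/2\rceil$ indices outside $T$ with the smallest $|x_i|$. At least $n/2-k\ge n/4$ indices outside $T$ have $|x_i|\ge\max_{i'\in D}|x_{i'}|$. Hence $|x_i|\le4M/n$ on $D$. Choose a uniform $r$-subset $P\subseteq D$ and set
$$y=x+\mathbf 1_P-\frac r{|D|}\mathbf 1_D.$$
On $P$ we have $y_i\ge1-\zeta$, where $\zeta:=4(k+\sigma)/n\le1$. So $y$ is $(T\cup P)$-signed and has mass at least $k+\sigma-k\zeta$.

Let $\bar V$ be the mean of the vectors indexed by $D$. Since $\mathbb E y=x$,
$$\mathbb E\|Vy\|^2=\|Vx\|^2+r\,\frac{|D|-r}{|D|-1}\,(1-\|\bar V\|^2)\le M+r=k+\sigma.$$
By Markov's inequality, $\|Vy\|^2\le k+\sigma+\eta$ with probability at least $\eta/(k+\sigma+1)$. On this event, Lemma 1 gives $X(T\cup P)\ge\sigma-\eta-2k\zeta$.

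A uniform $r$-subset of $[n]\setminus T$ lies in $D$ with probability at least $((n/2-k)/n)^r\ge4^{-k}$. A uniform completion of a uniform $j$-set is a uniform $k$-set, so the lemma follows. ∎

The second lemma distributes the rarity of a family over the elements of one of its members. It is a pointwise form of the chain-rule proof of Shearer's inequality [CGFS86]. For weights $w_i$, write $w(T)=\sum_{i\in T}w_i$.

**Lemma 3** (Weights). *Let $q=\lfloor n/k\rfloor\ge2$. Let $\mathcal B$ consist of a fraction $\delta>0$ of the $k$-sets. Let $\mathcal C$ be a family of sets of size at most $k$ that contains at most a fraction $\rho>0$ of the $j$-sets, for every $j$. Then there are $S\in\mathcal B$ and $w:S\to[0,1]$ such that*
$$w(S)\le\log_q\frac{3\cdot2^k}{\delta},\qquad w(T)>\log_q\frac1{3e^{2k}\rho}\quad\text{for all }T\in\mathcal C\text{ with }T\subseteq S.$$

*Proof.* By averaging, there are disjoint $q$-sets $P_1,\dots,P_k$ such that at least a fraction $\delta$ of their transversals lie in $\mathcal B$. Let $\nu$ be the uniform distribution on these transversals $z=(z_1,\dots,z_k)$. Take conditional distributions to be uniform after prefixes of probability zero. For $z$ in the support of $\nu$, define
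$$h_i(z)=\log_q\big(q\,\nu(z_i\mid z_{<i})\big).$$
Then $h_i(z)\le1$ and $\sum_ih_i(z)=\log_q(q^k\nu(z))\le\log_q(1/\delta)$.

For $I\subseteq[k]$, let $\nu_I$ generate the coordinates in order, drawing $z_i$ uniformly from $P_i$ if $i\in I$ and from $\nu(\cdot\mid z_{<i})$ otherwise. Under $\nu_I$, the tuple $z_I$ is uniform. On the support of $\nu$, we have $\nu(z)=q^{\sum_{i\in I}h_i(z)}\nu_I(z)$. So for every $\mathcal F\subseteq\prod_{i\in I}P_i$ and every real $u$,
$$\nu\Big(z_I\in\mathcal F\ \text{ and }\ \sum_{i\in I}h_i(z)\le u\Big)\le q^{u-|I|}\,|\mathcal F|.\tag{2}$$

We sum (2) over $I$ twice. First take $u=-\log_q(3e^{2k}\rho)$. The probability that some $I$ has $\{z_i:i\in I\}\in\mathcal C$ and $\sum_{i\in I}h_i(z)\le u$ is at most
$$q^u\sum_{T\in\mathcal C}q^{-|T|}\le q^u\rho\,(1+1/q)^n\le q^u\rho\,e^{2k}=\tfrac13.$$
Second, take $\mathcal F=\prod_{i\in I}P_i$. The probability that some $I$ has $\sum_{i\in I}h_i(z)\le-\log_q(3\cdot2^k)$ is also at most $1/3$.

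Fix $z$ in the support of $\nu$ that avoids both events. Let $S=\{z_1,\dots,z_k\}$ and $w_{z_i}=\max(h_i(z),0)$. Avoiding the first event gives the bound on $w(T)$. Avoiding the second, with $I=\{i:h_i(z)<0\}$, gives the bound on $w(S)$. ∎

The third lemma is the main step. For any weights, a bad set has a light subset that keeps a definite share of the excess.

**Lemma 4** (Thinning). *Let $S$ be a $k$-set with $X(S)\ge\sigma'$, where $0<\sigma'<\infty$. Let $w:S\to[0,1]$ satisfy $w(S)\le b$, and let $0<a<b\le k$. Then some $T\subseteq S$ satisfies*
$$w(T)\le a+k^{2/3}+1,\qquad X(T)\ge\frac{a^2}{b-a+b^2/\sigma'}-\frac{k+\sigma'}{k^{1/3}}-1.$$

*Proof.* Increasing the weights if necessary, assume $w(S)=b$. Put
$$B=\frac{a^2}{b-a+b^2/\sigma'},\qquad M=k+\sigma'.$$
By Lemma 1, there is an $S$-signed $x$ of mass $M$ with $\|Vx\|^2\le M$.

Let $T_0=\{i:x_i>0\}$. The vector $x$ is also $T_0$-signed, so $X(T_0)\ge M-|T_0|\ge\sigma'\ge B$. If $w(T_0)\le a$, we are done. Otherwise, for $\theta\in(0,1)$ and $i\in S$, define
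$$u_i=1-\theta+\theta x_i,\qquad p_i=\theta x_i/u_i.$$
Thus $p_iu_i=\theta x_i$ and $(1-p_i)u_i=1-\theta$. As $\theta$ goes from $0$ to $1$, the sum $\sum_iw_ip_i$ moves continuously from $0$ to $w(T_0)$. Fix $\theta$ with $\sum_iw_ip_i=a$. Form $T$ by including each $i\in S$ independently with probability $p_i$.

*A certificate for $T$.* Let $v=\frac1M\sum_{i\in S}x_iV_i$ and $z=\frac1M\sum_{i\notin S}|x_i|V_i$. Then $Vx=M(v-z)$, and
$$\sum_{i\in S}x_i\|V_i-z\|^2=M(1-\|v\|^2)+M\|v-z\|^2\le M+1.$$
Define $y_i=u_i$ on $T$, $y_i=0$ on $S\setminus T$, and $y_i=x_i\,u(T)/M$ off $S$. This vector is $T$-signed, and $Vy=\sum_{i\in T}u_i(V_i-z)$. By Lemma 1,
$$X(T)\ge Y:=2u(T)-\|Vy\|^2-|T|.$$
We have $\mathbb E\,u(T)=\theta M$. By independence and the identity $p_i(1-p_i)u_i^2=\theta(1-\theta)x_i$,
$$\mathbb E\|Vy\|^2=\theta^2\|Vx\|^2+\theta(1-\theta)\sum_{i\in S}x_i\|V_i-z\|^2\le\theta M+1.$$
Therefore $\mathbb EY\ge\sum_{i\in S}(\theta x_i-p_i)-1$.

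*The expected excess.* From $\theta x_i=(1-\theta)p_i/(1-p_i)$, we get
$$\theta x_i-p_i=\frac{p_i(p_i-\theta)}{1-p_i},\qquad\theta^2(x_i-1)=\frac{\theta(p_i-\theta)}{1-p_i}.$$
Subtract these identities and sum over $S$, using $\sum_{i\in S}(x_i-1)=\sigma'$. Then use $w_i\le1$ and apply Cauchy–Schwarz twice:
$$
\begin{aligned}
\sum_{i\in S}(\theta x_i-p_i)&=\theta^2\sigma'+\sum_{i\in S}\frac{(p_i-\theta)^2}{1-p_i}
\ \ge\ \theta^2\sigma'+\frac{\big(\sum_iw_i(p_i-\theta)\big)^2}{\sum_iw_i(1-p_i)}\\
&=\frac{(\theta b)^2}{b^2/\sigma'}+\frac{(a-\theta b)^2}{b-a}\ \ge\ B.
\end{aligned}
$$
Hence $\mathbb EY\ge B-1$.

*Removing heavy outcomes.* Let $\mathcal H$ be the event $w(T)>a+k^{2/3}+1$. For each $i$, the variable $w(T\setminus\{i\})$ has mean at most $a$ and variance at most $k/4$, and it is independent of whether $i\in T$. By Chebyshev's inequality, $\mathbb P[\mathcal H,\ i\in T]\le p_ik^{-1/3}/4$. Since $Y\le2u(T)$,
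$$\mathbb E[Y\mathbf 1_{\mathcal H}]\le\tfrac12k^{-1/3}\sum_ip_iu_i\le Mk^{-1/3}.$$
So $\mathbb E[Y\mathbf 1_{\mathcal H^c}]\ge B-Mk^{-1/3}-1$. If the right side is positive, some outcome outside $\mathcal H$ has $Y$ at least this large. Otherwise $T=\emptyset$ satisfies the lemma. ∎

*Proof of Theorem 1.3.* First let $c'>0$. Fix $\beta_0\in(\alpha,\beta)$, and suppose that $\pi_k(\lambda'k)>R^{-\beta_0k}$ along a subsequence. Equation (1) says that $\alpha^2/(\beta-\alpha+\beta^2/\lambda')=\lambda$. So we can fix $\epsilon\in(0,\alpha)$ with
$$\frac{(\alpha-\epsilon)^2}{\beta_0-\alpha+2\epsilon+(\beta_0+\epsilon)^2/\lambda'}>\lambda+\epsilon.\tag{3}$$

Let $\mathcal B$ be the family of $k$-sets with excess at least $\lambda'k$. Let $\mathcal C$ be the family of sets of size at most $k$ with excess at least $(\lambda+\epsilon)k$. By the hypothesis and Lemma 2 with $\eta=1$, the family $\mathcal C$ contains at most a fraction $R^{-\alpha k+o(k)}$ of the $j$-sets, uniformly in $j$. Lemma 3 now gives $S\in\mathcal B$ and weights such that
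$$w(S)\le\beta_0k+o(k),\qquad w(T)\ge\alpha k-o(k)\quad\text{for all }T\in\mathcal C\text{ with }T\subseteq S.$$

Also $w(S)\le k$. Apply Lemma 4 with $\sigma'=\lambda'k$, $a=(\alpha-\epsilon)k$ and $b=\min(\beta_0+\epsilon,1)k$. It returns $T\subseteq S$ with $w(T)\le(\alpha-\epsilon)k+o(k)$. By (3), this set lies in $\mathcal C$ for large $k$, a contradiction. As $\beta_0<\beta$ was arbitrary, the claim follows.

For $c'=0$, use $F_V(0)\le F_V(c'')$ for a fixed $c''>0$, and let $c''\downarrow0$. ∎

*Proof of Theorem 1.2.* Fix $c_1\in(c',c)$. Apply Proposition 1 with $g=c^2/k$ and $\eta=(c^2-c_1^2)/(2k)$. With probability at least $1-1/n$, every margin-$\frac c{2\sqrt k}$ embedding of $A$ satisfies
$$F_V(c_1)\le n^{O(1)}/N=\binom nk^{-\alpha+o(1)}.\tag{4}$$
Apply Theorem 1.3 with $c_1$ in place of $c$, and let $c_1\uparrow c$. The solution of (1) is continuous in $c$, so $\mathsf{err}(A;c,c')\le\binom nk^{-\beta+o(1)}$.

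If $\beta>1$, this bound is less than $1/\binom nk$, so the error is zero. If $\beta<1$, Theorem 1.4 supplies the matching lower bound. ∎

## 3 Impossibility Results: Proof of Theorem 1.4

Let $H,H'\subseteq[n]$ be disjoint sets of size $s\ge2$. Place the documents of each set at the vertices of a regular simplex inscribed in the unit sphere and centered at the origin. Let the remaining documents be orthonormal, and let the three groups span orthogonal subspaces.

**Lemma 5.** *For this configuration and every $\emptyset\ne S\subsetneq[n]$:*

1. *If $|S\cap(H\cup H')|\le J$ for an integer $J<s$, then some vector $U$ has score $1$ on $S$, score at most $0$ off $S$, and $\|U\|^2\le|S|+\frac{J(J-1)}{s-J}$.*
2. *If $S\cap H'=\emptyset$ and $|S\cap H|=j$, then $X(S)\ge\frac{j(j-1)}{s-j}$. For $j=s$, this means that $S$ is not retrievable.*

*Proof.* The sum of $j$ vertices of one simplex has inner product $\frac{s-j}{s-1}$ with each of them and $-\frac j{s-1}$ with each other vertex. Let $j=|S\cap H|$ and $j'=|S\cap H'|$ both be less than $s$, and put
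$$U=\frac{s-1}{s-j}\sum_{i\in S\cap H}V_i+\frac{s-1}{s-j'}\sum_{i\in S\cap H'}V_i+\sum_{i\in S\setminus(H\cup H')}V_i.$$
This vector has the required scores. Since its scores on $S$ equal $1$, its squared norm is the sum of its coefficients:
$$\|U\|^2=|S|+\frac{j(j-1)}{s-j}+\frac{j'(j'-1)}{s-j'}.$$
Part 1 follows from $j+j'\le J$.

For part 2, the origin is the mean of $H'$, so it lies in the convex hull of the documents outside $S$. If $j=s$, it also lies in the hull of $S$, and $S$ is not retrievable. If $j<s$, give the elements of $S$ their coefficients in $U$, and spread an equal negative mass evenly over $H'$. The resulting $S$-signed $x$ has mass $\|U\|^2$ and $Vx=U$. Lemma 1 gives $Q(S)\ge\|U\|^2$. ∎

**From scores to embeddings.** Suppose that the vectors of part 1 satisfy $\|U\|^2\le1/(4m^2)$ for all training sets. Multiply them by $2m$, and use one new coordinate to make them unit vectors. This gives a margin-$m$, relative-bias-$m$ embedding.

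As in [BBKP26, Proposition 2], the maps
$$V_i\mapsto\frac{(V_i,\sqrt m)}{\sqrt{1+m}},\qquad U_j\mapsto\frac{(U_j,-\sqrt m)}{\sqrt{1+m}}\tag{5}$$
then give relative bias $0$ and margin $m/(1+m)$. They only translate and shrink the documents, so no $\mathsf m_V(S)$ increases.

*Proof of Theorem 1.4.* Fix a small $\epsilon>0$. Put $\alpha_1=\alpha+\epsilon$, $\gamma=\alpha_1+\alpha_1^2/\lambda+\epsilon$ and $s=\lceil\gamma k\rceil$. For uniformly random $H,H'$, any $k$-set $S$ and any integer $J\geq 1$,
$$\mathbb P\big[|S\cap(H\cup H')|\ge J\big]\le2^k(2s/n)^J.\tag{6}$$
For $J=\lceil\alpha_1k\rceil$, this is $R^{-\alpha_1k+o(k)}=o(1/N)$. So we can fix $H,H'$ such that every training set meets $H\cup H'$ in at most $\alpha_1k$ elements.

By Lemma 5, every training set then has a query with
$$\|U\|^2\le k\Big(1+\frac{\alpha_1^2}{\gamma-\alpha_1}\Big),\qquad\text{where }\ \frac{\alpha_1^2}{\gamma-\alpha_1}<\lambda.$$
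The maps (5) lose only a factor $1-o(1)$ in the margin. For large $k$, we thus have a margin-$\frac c{2\sqrt k}$, relative-bias-$0$ embedding of $A$. The set $H$ is not retrievable, and letting $\epsilon\to0$ slowly proves part 1.

Now let $\beta<1$. For $j\le\min(s,k)$, the number of $k$-sets that meet $H$ in $j$ elements and avoid $H'$ is at least
$$\binom{n-2s}{k-j}\ge\Big(\frac{n-2s}k\Big)^{k-j}.$$
They therefore form a fraction at least $R^{-j-o(k)}$ of all $k$-sets.

If $c'=0$, take $j=s$. If $c'>0$, take $j=\lceil\beta_1k\rceil$, where $\beta_1<\gamma<\beta_1+\beta_1^2/\lambda'$. In both cases Lemma 5 shows that, for large $k$, all these sets have excess at least $\lambda'k$. By (1), we can make $j/k$ tend to $\beta$ as $\epsilon\to0$. In particular $j\le k$ for small $\epsilon$, and part 2 follows. ∎

## 4 Larger Answer Sets: Proof of Theorem 1.5

We use the following sharp form of the approximate Carathéodory theorem. For $j\ge k\geq 2$, put $e_j=\frac{j-k}{k(j-1)}$, so that $e_\ell=4m_0^2$.

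**Lemma 6.** *Let $V_1,\dots,V_\ell$ be unit vectors. Suppose that every convex combination of $k$ of them is at distance at least $r\geq 0$ from a point $z$. Then every $x\in\operatorname{conv}(V_1,\dots,V_\ell)$ satisfies*
$$r^2-\|x-z\|^2\le e_\ell\,(1-\|x\|^2).$$

*Proof.* We first treat one simplex. Let $\Delta$ be the convex hull of affinely independent unit vectors $W_0,\dots,W_j$. Let $G(y)$ equal $-\|y\|^2$ plus an affine function, and suppose that $G\le0$ on the relative boundary of $\Delta$. We claim that
$$G(x)\le(1-\|x\|^2)/j^2\qquad\text{for all }x\in\Delta.\tag{7}$$

We may assume $G(x)>0$, so $x$ is in the relative interior. For $y$ parallel to $\Delta$, write $G(x+y)=t^2-\|y-o\|^2$, with $t>0$ and $o$ parallel to $\Delta$. In the affine hull of $\Delta$, the open ball $\{G>0\}$ contains $x$ and misses the boundary. It therefore lies inside $\Delta$.

Write the barycentric coordinates of $x+y$ as $\mu_i+\langle g_i,y\rangle$, with $g_i$ parallel to $\Delta$. Then
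$$\mu_i>0,\qquad\sum_i\mu_i=1,\qquad\sum_ig_i=0,\qquad\langle g_i,W_i-x\rangle=1-\mu_i.$$
These coordinates are nonnegative on the ball, so $t\|g_i\|\le\mu_i+\langle g_i,o\rangle$. Squaring, and using $G(x)=t^2-\|o\|^2$, gives
$$G(x)\|g_i\|^2\le\mu_i^2+2\mu_i\langle g_i,o\rangle.$$
Divide by $\mu_i$ and sum to obtain $G(x)\sum_i\|g_i\|^2/\mu_i\le1$. By Cauchy–Schwarz,
$$j^2=\Big(\sum_i\langle g_i,W_i-x\rangle\Big)^2\le\sum_i\frac{\|g_i\|^2}{\mu_i}\cdot\sum_i\mu_i\|W_i-x\|^2\le\frac{1-\|x\|^2}{G(x)}.$$
This proves (7).

We now show by induction on $j\ge k$ that $r^2-\|x-z\|^2\le e_j(1-\|x\|^2)$ on the hull of any $j$ of the vectors. The case $j=k$ is the hypothesis. Since $1-e_j=\frac{j(k-1)}{k(j-1)}>0$, we have
$$e_{j+1}=e_j+(1-e_j)/j^2.$$
If $j+1$ of the vectors are affinely dependent, every point of their hull lies in the hull of $j$ of them, and the induction hypothesis applies. Otherwise, apply (7) to
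$$G(y)=\frac{r^2-\|y-z\|^2-e_j(1-\|y\|^2)}{1-e_j},$$
which is nonpositive on the boundary by induction. This gives the bound with $e_{j+1}$. ∎

*Proof of Theorem 1.5.* Recall that $2\mathsf m_V(S)$ is the distance between the convex hulls of $S$ and its complement (Appendix A).

*Part 1.* Let $x$ and $z$ be closest points of the hulls of $S$ and $[n]\setminus S$. For each $k$-set $T\subset S$, the point $z$ lies in the hull of $[n]\setminus T$. It is therefore at distance at least $2m$ from the hull of $T$. Lemma 6 gives $4m^2-4\mathsf m_V(S)^2\le4m_0^2$.

*Part 2.* Suppose that a point $x$ lies in both hulls, and put $z=(1+2m_0)x$. Let $T\subset S$ be a $k$-set with query vector $U_T$. For every $y$ in the hull of $T$,
$$\|y-z\|\ge\langle U_T,y-z\rangle\ge(2+2m_0)m=:r.$$
Lemma 6 gives $r^2-4m_0^2\|x\|^2\le4m_0^2(1-\|x\|^2)$. Hence $r\le2m_0$, that is, $m\le m_0/(1+m_0)$.

*Part 3.* Use the configuration of Section 3 with $s=\ell$. By Lemma 5, every $k$-set has a query with
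$$\|U\|^2\le k+\frac{k(k-1)}{\ell-k}=\frac1{4m_0^2}.$$
This yields a margin-$m_0$ embedding of $S_{n,k}$. Applying (5) yields one with margin $m_0/(1+m_0)$ and relative bias $0$. In both, the $\ell$-set $H$ is not retrievable. ∎

## 5 Limitations, Broader Impact, and LLM Usage Statement

Our guarantees say that a suitable query vector exists. They do not say that a trained encoder finds it. They describe the worst embedding consistent with the training data, so a particular training algorithm may do better. The upper bounds for sampled queries assume the uniform distribution.

Theorem 1.2 determines exponents, and gives no information when $N$ is polynomial in $n$. For fixed $k$, Corollary 2 leaves a factor $n\log n$ between its two bounds. We also leave open how far beyond the threshold of Theorem 1.5 *most* $\ell$-sets must remain retrievable.

The work is theoretical, includes no experiments, and has no direct societal risk that we can identify. The results and the text were produced by a language model.

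## References

- [ABMT20] K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.* 64, 2020.
- [AV06] R. I. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning* 63, 2006.
- [BBKP26] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- [BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Occam's razor. *Inform. Process. Lett.* 24, 1987.
- [BF88] I. Bárány, Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.* 102, 1988.
- [CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.
- [DT09] D. L. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.
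- [JL84] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
- [RHC62] J. N. K. Rao, H. O. Hartley, W. G. Cochran. On a simple procedure of unequal probability sampling without replacement. *J. Roy. Statist. Soc. B* 24, 1962.
- [SRJ04] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. *NIPS*, 2004.
- [WBNL25] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- [WMSW26] A. Wikum, N. Mishra, A. Saberi, T. Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749, 2026.
- [WYL+26] Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

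## A Proofs of Preliminary Claims

### A.1 Proof of Lemma 1

The case $S=\emptyset$ is trivial. Otherwise, the $S$-signed vectors of mass $1$ form a compact convex set $K_S$. Each is a probability vector on $S$ minus a probability vector off $S$. By the minimax theorem,
$$2\mathsf m_V(S)=\max_{\|U\|\le1}\min_{x\in K_S}\langle U,Vx\rangle=\min_{x\in K_S}\|Vx\|.\tag{8}$$
This is the distance between the two convex hulls.

By scaling, the least value of $\|Vx\|^2$ at mass $M$ is $M^2/Q(S)$. This is at most $M$ when $M\le Q(S)$, which gives the second claim. The first follows from $2M-M^2/Q(S)\le Q(S)$. ∎

### A.2 Proof of Proposition 1

Let $\zeta=\eta/48$. By the Johnson–Lindenstrauss lemma [JL84], any $n$ unit vectors can be replaced by unit vectors in dimension $d=O(\zeta^{-2}\log n)$ while changing each inner product by at most $\zeta$. Round the new vectors to a $\zeta$-net of the sphere of size at most $(3/\zeta)^d$.

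Grouping configurations by the rounded result gives $K\le\exp(O(n\eta^{-3}\log n))$ classes. Within a class, Gram matrices differ entrywise by at most $6\zeta=\eta/8$. Every $x\in K_S$ has $\|x\|_1=2$. So by (8), the value $4\mathsf m_V(S)^2$ varies by at most $\eta/2$ within a class.

Fix a representative $V'$ of each class, and let $\mathcal F_{V'}$ be the family of $k$-sets with $4\mathsf m_{V'}(S)^2<g-\eta/2$. By a union bound, with probability at least $1-1/n$, every such family of density at least $\ln(nK)/N$ contains a training set.

On this event, let $V$ satisfy the hypothesis and let $V'$ represent its class. No training set lies in $\mathcal F_{V'}$, so this family has density less than $\ln(nK)/N$. It contains every $k$-set $S$ with $4\mathsf m_V(S)^2<g-\eta$. ∎

## B Proofs of the Corollaries

### B.1 Proof of Corollary 1

Fix $\epsilon\in(0,\alpha)$, and put $\sigma=(\lambda+\epsilon)k$ and $j_0=\lfloor(\alpha-\epsilon)k\rfloor$. Apply (4) with $c_1$ close enough to $c$, followed by Lemma 2. For all $1\le j\le j_0$, we get
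$$\pi_j(\sigma)\le R^{-\alpha k+o(k)}<\binom nj^{-1}.$$
So every nonempty set of size at most $j_0$ has excess less than $\sigma$, and is retrievable.

Now apply part 1 of Theorem 1.5 with $j_0$ in place of $k$. It shows that all sets of size $\ell>j_0$ are retrievable whenever
$$j_0+\sigma<\frac{j_0(\ell-1)}{\ell-j_0},\qquad\text{that is,}\qquad\ell<j_0+\frac{j_0(j_0-1)}\sigma.$$
Letting $\epsilon\to0$ slowly completes the proof. ∎

### B.2 Proof of Corollary 2

Note that $2\le\kappa\le k$.

*Part 1.* Fix $\sigma<\sigma_1<\sigma_2$ with $\kappa(\kappa-1)>\sigma_2(k-\kappa)$. Apply Proposition 1 and Lemma 2, each with a small constant $\eta$. With probability $1-o(1)$, every margin-$m$ embedding satisfies
$$\pi_\kappa(\sigma_2)=O(\pi_k(\sigma_1))=O(n\log n/N).$$
For large $C_1$, this is less than $1/\binom n\kappa$. So every $\kappa$-set has cost less than $\kappa+\sigma_2$. If $\kappa=k$, we are done. Otherwise $\kappa+\sigma_2<\kappa(k-1)/(k-\kappa)$, and part 1 of Theorem 1.5 applies with sizes $\kappa$ and $k$.

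*Part 2.* Use the configuration of Section 3 with $s=k$. By (6), for small $C_2$ we can place $H,H'$ so that every training set meets $H\cup H'$ in at most $\kappa-1$ elements. By Lemma 5 and the minimality of $\kappa$, each training set has a query with $\|U\|^2\le k+\sigma=1/(4m^2)$. This gives a margin-$m$ embedding in which the $k$-set $H$ is not retrievable. ∎
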